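# Splitting Pools: A Proof of the Fibonacci Conjecture for Hierarchical Group Testing

Claude

*Autonomous unpublished manuscript*

When a disease is rare, one test of many pooled samples will usually clear them all, as Dorfman observed in 1943 [**2**]. The difficulty lies in choosing the pools. Suppose a laboratory has a million samples, each positive with probability .0001. Zimmerman [**9**] computed the best predetermined plan and found pools of 6765, which split into 2584 and 4181, and so on down the Fibonacci sequence. He conjectured that one Fibonacci rule governs every split in an optimal plan, whatever the prevalence. This paper proves the conjecture and uses it to replace his recursive search by a much shorter one.

Our assumptions are these:

(i) There are $N$ samples, and each must be classified correctly.

(ii) The samples are independent. Each is positive with the same known probability $p$, where $0<p<1$. We write $q=1-p$.

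(iii) A test costs one unit, and is positive exactly when its pool contains a positive sample. A test whose result is already known is omitted.

(iv) Two samples may share a pool only if each earlier pool contained both or neither.

DEFINITION 1. A procedure obeying (iv) is *hierarchical*. It is *optimal* if its expected number of tests is the least among hierarchical procedures. We denote this least number by $H(N)$.

## Earlier work, and what is new

Sobel and Groll [**7**] computed $H(N)$ by a dynamic program, their Procedure $R_3$, in $O(N^2)$ operations. Zimmerman's main theorem [**9**, Theorem 4] gives a recursion for the best predetermined procedure, which tries all splits of each pool. Malinovsky [**5**] identified it as a faster form of $R_3$; see also the survey [**6**]. The Fibonacci pattern was checked in [**9**] for twenty values of $q$, and we know of no earlier proof.

We prove three things about hierarchical procedures.

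- Every split in an optimal procedure is given by one formula, which does not involve $q$.
- The most economical initial pool size is always a Fibonacci or a Lucas number.
- An optimal procedure can be found in $O(\log^2(2/p))$ arithmetic operations, however large $N$ is.

Two classical results are close in spirit. To first order in $p$, choosing a tree of tests is Varn's coding problem with letter costs 1 and 2 [**8**], for which Horibe showed that Fibonacci trees are optimal [**4**]. That problem has many ties, and it does not decide the question at a fixed $p$. Glassey and Karp [**3**] treated concave costs of subtree sizes when left and right branches count equally. Exchanging subtrees, our main tool, is standard in such symmetric problems; see for example [**1**]. In our problem left and right branches count differently, and an improving exchange may lie far down the tree.

## Terminology and small cases

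**Structures** Following [**9**], a *structure* is an ordered forest whose leaves are the samples, with at least two children at each internal node. A node stands for a test of the samples below it. Tests are made from top to bottom and left to right, and those with known results are skipped. Every structure is a hierarchical procedure. Its *cost* is its expected number of tests, and its roots are its *initial pools*.

A single leaf costs 1. If a tree has left subtree $A$ with $a$ leaves and right subtree $B$ with $b$ leaves, then by [**9**, equation (1)] its cost is

$$\operatorname{cost}(A)+\operatorname{cost}(B)+1-q^a-q^{a+b}.\tag{1}$$

**Fibonacci trees** Let $F_0=0$, $F_1=F_2=1,\dots$ be the Fibonacci numbers. For $k\ge3$ put $M_k=F_k+F_{k-2}$. These are the Lucas numbers $3,4,7,11,\dots$.

DEFINITION 2. For $k\ge 3$ and $F_k\le n\le F_{k+1}$, let

$$(\ell(n),r(n))=\begin{cases}(F_{k-2},\;n-F_{k-2})&\text{if } n\le M_k,\\ (n-F_k,\;F_k)&\text{if } n\ge M_k.\end{cases}$$

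The formulas agree where they overlap. The *Fibonacci tree* $\mathcal F_1$ is a leaf, and $\mathcal F_n$ has left subtree $\mathcal F_{\ell(n)}$ and right subtree $\mathcal F_{r(n)}$. Its cost is $E(n)$.

Thus $2,3,\dots,8$ split as $1+1$, $1+2$, $1+3$, $2+3$, $2+4$, $2+5$, $3+5$. In general $F_k$ splits as $F_{k-2}+F_{k-1}$. Any other $n$ splits into the unique pair that includes a Fibonacci number and has exactly one Fibonacci number strictly between its members. This is the rule conjectured in [**9**].

## Two theorems on optimal pools

THEOREM 1. *For every $q$ and $N$,*

$$H(N)=\min\{E(n_1)+\dots+E(n_m):\ m\ge1,\ n_1+\dots+n_m=N\}.\tag{2}$$

*The optimal structures are exactly the forests of Fibonacci trees whose sizes attain this minimum. In particular, every pool of $n\ge2$ samples in an optimal structure has exactly two subpools, of sizes $\ell(n)$ and $r(n)$.*

Only the initial pools remain to be chosen. We call a partition of $N$ *optimal* if it attains (2).

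THEOREM 2.

*a) As $N\to\infty$, $H(N)/N$ tends to $\min_n E(n)/n$. Every size $n$ attaining this minimum is a Fibonacci or Lucas number, and satisfies $q^n\ge3/8$ unless $n=1$. If such an $n$ divides $N$, then $N/n$ copies of $\mathcal F_n$ are optimal.*

*b) There is an absolute constant $C$ such that, for every $q$ and $N$, all but at most $C$ parts of any optimal partition are Fibonacci or Lucas numbers.*

## The search algorithm

The best pool size for an unlimited population is now found by comparing $E(n)/n$ over the $O(\log(2/p))$ candidates in Theorem 2a. A finite population is harder, because its pool sizes must add up to $N$ exactly. Even so, a list of logarithmic length suffices.

THEOREM 3. *Given $q$ and $N$, one can compute $H(N)$ and an optimal partition, written as sizes with multiplicities, in $O(\log^2(2/p))$ operations. The implied constant is absolute. An operation is an exact addition, subtraction, multiplication, division, comparison, or taking of an integer part.*

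The partition and Definition 2 together specify every test.

## Numerical examples

**One hundred samples** In $\mathcal F_{100}$ the non-Fibonacci sizes split as

$$100=34+66,\quad 66=21+45,\quad 45=13+32,\quad 32=11+21,\quad 11=3+8.$$

For $p=.01$, formula (1) gives $E(100)\approx9.6872$. This agrees with the value of $R_3$ in [**6**, Table 1].

**Lucas numbers are needed** Take $p=1/6$. Since $q^6<3/8$, only $n\le5$ need be compared.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $E(n)/n$ | 1 | .73611 | .68673 | .68615 | .68722 |

The unique best size is the Lucas number 4.

## Further remarks

**The pool must be worth testing** Theorem 1 concerns pools that occur in optimal structures. If $q+q^2<1$ and a pool of five is forced upon us, the split $1+4$ beats $2+3$.

**Scope** Procedures that may remix samples, violating (iv), can use fewer tests [**5**, **7**]. We claim nothing about them. Also, the constants we obtain in Theorems 2b and 3 are very large. For a finite population of practical size one would solve (2) directly as a knapsack problem.

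## Proofs

Throughout, $x_k=q^{F_k}$. For $k\ge3$ and $F_k\le n\le F_{k+1}$, Definition 2 gives

$$F_{k-2}\le \ell(n)\le F_{k-1}\le r(n)\le F_k .$$

Moreover $r(n)>F_{k-1}$ if $n>F_k$, and $\ell(n)<F_{k-1}$ if $n<F_{k+1}$ and $k\ge4$. We also have $\ell(n)\ge n/4$, and $\ell(n)\le 2n/5$ for $n\ge3$. Bounds on ratios $F_{i+c}/F_i$ need only be checked at the first two relevant values of $i$, since each later ratio lies between its two predecessors.

### Reduction to binary trees

Let $T(n)$ be the least cost of a hierarchical procedure on $n$ samples that begins by testing all of them. Then $H\le T$ and $H(a+b)\le H(a)+H(b)$. With $H(0)=0$ and $T(1)=1$, the recursion of Sobel and Groll reads

$$H(n)=\min_{1\le c\le n}\{T(c)+H(n-c)\},\tag{3}$$

$$T(n)=\min_{a+b=n,\ a,b\ge1}\{1-q^a-q^n+T(a)+q^aT(b)+(1-q^a)H(b)\}.\tag{4}$$

Here is the reason. The classes of samples with a common test history are conditionally independent, and by (iv) they are handled separately. An unresolved class is either *fresh*, with its original distribution, or is conditioned only on containing a positive sample. A positive class of size $m$ costs $(T(m)-1)/(1-q^m)$.

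This gives (3). In (4), the second test, on $a$ samples, is made with probability $1-q^n$. With probability $q^a(1-q^b)$ we are left with a positive class of size $b$. With probability $1-q^a$ we are left with a positive class of size $a$ and a fresh class of size $b$. Adding the costs gives (4).

The first lemma is the counterpart, for hierarchical procedures, of Theorems 2 and 3 of [**9**].

LEMMA 1. *Suppose $T(n)=H(n)$ and $(a,b)$ attains (4). Then*

$$q^a+q^n\ge1.\tag{5}$$

*Also, for $m=a$ and for $m=b$, the minimum (3) for $H(m)$ is attained only at $c=m$.*

Proof: By (4), $T(n)\ge T(a)+H(b)+1-q^a-q^n$. Since $T(n)=H(n)\le T(a)+H(b)$, we get (5).

Equation (4) also gives $T(c+d)\le T(c)+T(d)+1-q^c-q^{c+d}$. If $H(b)=T(c)+H(b-c)$ with $c<b$, then

$$H(n)\le T(a+c)+H(b-c)\le T(a)+H(b)+1-q^a-q^{a+c}<T(n),$$

a contradiction. In particular $T(b)=H(b)$. If $H(a)=T(c)+H(a-c)$ with $c<a$, then likewise

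$$H(n)\le T(c+b)+H(a-c)\le H(a)+H(b)+1-q^c-q^{c+b}<T(n).\qquad∎$$

### The exchange lemma

Fix a tree of least cost among the binary trees with $n$ leaves, and suppose that both subtrees of its root are Fibonacci trees. For a node $v$, let $|v|$ be its number of leaves and let $v_L,v_R$ be its children. Thus $v_{RL}$ is the left child of $v_R$.

Put $\omega(v)=2$ if $v$ is a left child and $\omega(v)=1$ otherwise. By (1), the cost of the tree is

$$2n-1+nq-\sum_v\omega(v)q^{|v|}.$$

Our tree therefore maximizes the last sum, which we call its *score*.

Define the *price* of $v$ by $\pi(v)=\sum_z\omega(z)q^{|z|-|v|}$, where $z$ runs over $v$ and its ancestors, excluding the root. The left and right children of the root have prices 2 and 1, and

$$\pi(v_L)=2+q^{|v_R|}\pi(v),\qquad \pi(v_R)=1+q^{|v_L|}\pi(v).\tag{6}$$

Let $u$ and $v$ lie on opposite sides of the root. Exchanging their subtrees changes the score by $(\pi(u)-\pi(v))(q^{|v|}-q^{|u|})$. Hence

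$$\pi(u)>\pi(v)\quad\text{implies}\quad |u|\le|v|.\tag{7}$$

DEFINITION 3. Let $j\ge2$. Two nodes $(u,v)$ on opposite sides of the root form a *$j$-pair* if

$$F_j<|u|\le F_{j+1},\qquad F_j\le|v|<F_{j+1},\qquad \pi(u)>\pi(v),$$

and if, when $j\ge4$, also $x_j\ge2^{-1/2}$ and $\pi(u)\ge2.2$.

LEMMA 2. *There is no $j$-pair.*

Proof: Take a $j$-pair with $j$ least, and write $P=\pi(u)$, $Q=\pi(v)$. By (7),

$$F_j<|u|\le|v|<F_{j+1},$$

so $j\ge4$. We will produce a pair with a smaller index. Its first member will be $u_R$, $u_L$ or $u_{RR}$. The last two conditions of Definition 3 are inherited, because $x_i\ge x_j$ for $i<j$, and because by (6) each of these nodes has price at least $1+2.2x_j>2.2$.

Case 1: $|v|<M_j$. Both left children have size $F_{j-2}$, and both right children have sizes strictly between $F_{j-1}$ and $F_j$. The prices of the right children are $1+x_{j-2}P>1+x_{j-2}Q$. So $(u_R,v_R)$ is a $(j-1)$-pair.

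Case 2: $|u|>M_j$. Both right children have size $F_j$, and both left children have sizes strictly between $F_{j-2}$ and $F_{j-1}$. The prices of the left children are $2+x_jP>2+x_jQ$. So $(u_L,v_L)$ is a $(j-2)$-pair.

Case 3: $|u|\le M_j\le|v|$. Now $|u_L|=F_{j-2}$, $F_{j-1}<|u_R|\le F_j$ and $|v_R|=F_j$. Thus

$$F_{j-2}<|u_{RR}|\le F_{j-1},\qquad F_{j-2}\le|v_L|<F_{j-1}.$$

Put $e=|u_{RL}|\le F_{j-2}$ and $g=F_{j-1}-e\ge F_{j-3}$. By (6) and $Q<P$,

$$\pi(u_{RR})-\pi(v_L)=q^e-1+Pq^{e+F_{j-2}}-Qx_j>Pq^{e+F_{j-2}}(1-q^g)-(1-q^e).\tag{8}$$

Unless $(j,e)=(5,2)$, we have

$$e\le\tfrac53g\qquad\text{and}\qquad e+F_{j-2}\le\tfrac{10}{13}F_j .$$

For $(j,e)=(4,1)$ and $(5,1)$ this is immediate. For $j\ge6$ it follows from $F_{j-2}\le\frac53F_{j-3}$ and $F_{j-2}\le\frac5{13}F_j$.

Bernoulli's inequality now gives $1-q^e\le\frac53(1-q^g)$, while

$$Pq^{e+F_{j-2}}\ge2.2\cdot2^{-5/13}>2.2\cdot0.76>\tfrac53 .$$

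So (8) is positive, and $(u_{RR},v_L)$ is a $(j-2)$-pair.

If $(j,e)=(5,2)$, then $|u|=|v|=7$. Replace the subtree at $u$ by $\mathcal F_6$ and the subtree at $v$ by $\mathcal F_8$. The non-root nodes of $\mathcal F_6,\mathcal F_7,\mathcal F_8$ contribute to the score

$$S_6=10q+3q^2+q^3+q^4,\quad S_7=11q+5q^2+q^3+q^5,\quad S_8=13q+4q^2+3q^3+q^5,$$

and $S_6+S_8-2S_7=qp^2(1-q-q^2)$. The score therefore changes by

$$Ppq^6-Qpq^7+qp^2(1-q-q^2)>qp^2(Pq^5+1-q-q^2).$$

This is positive because $Pq^5=Px_5>1$, contradicting the maximality of the score. ∎

### Proof of Theorem 1

We show by induction that *if $T(n)=H(n)$, then $H(n)=E(n)$, and for $n\ge2$ only $(\ell(n),r(n))$ attains (4).* The case $n=1$ is trivial.

Let $(a,b)$ attain (4). By Lemma 1 and induction, $T(a)=H(a)=E(a)$ and $T(b)=H(b)=E(b)$. So the tree with subtrees $\mathcal F_a$ and $\mathcal F_b$ has cost $H(n)$, and (7) and Lemma 2 apply to it. It remains to prove $a=\ell(n)$.

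Let $A,B$ be the children of the root. By (7), $a\le b$, which settles the case $b=1$. If $b\ge2$, then $\pi(B_L)>\pi(A)=2>\pi(B_R)$, so

$$|B_L|\le a\le|B_R|.$$

This settles the case $b=2$. Otherwise choose $j\ge2$ with $F_{j+2}\le b<F_{j+3}$. Then

$$F_j\le|B_L|<F_{j+1},\qquad F_j\le a\le|B_R|\le F_{j+2}.$$

From (5) we get $x_j+x_j^2>1$. If $j\ge4$, then $n\ge F_j+F_{j+2}\ge3.6F_j$, so $x_j+x_j^{3.6}\ge1$. Since $2^{-0.5}+2^{-1.8}<1$,

$$x_j>2^{-1/2}\qquad\text{when } j\ge4.\tag{9}$$

Suppose $a>F_{j+1}$. Then $a\ge3$, $F_j<|A_R|\le F_{j+1}$, and $|A_L|\le\min(F_j,2a/5)$. Put $z=q^a$, which exceeds $1/2$ by (5). The concave function $2z^{2/5}-1-z$ is positive at $1/2$ and zero at 1, so it is positive between them. Hence

$$\pi(A_R)\ge1+2z^{2/5}>2+z\ge\pi(B_L).$$

Also $\pi(A_R)\ge1+2x_j$. By (9), $(A_R,B_L)$ is a $j$-pair, which is impossible.

So $F_j\le a\le F_{j+1}$. If $a=F_{j+1}$ or $b=F_{j+2}$, then $(a,b)$ is the split of Definition 2. Otherwise $a<F_{j+1}$ and $b>F_{j+2}$, and there are two possibilities.

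- If $|B_L|>F_j$, then $\pi(B_L)\ge2+x_{j+2}\ge 2+x_j^3$. By (9), $(B_L,A)$ is a $j$-pair.
- If $|B_L|=F_j$, then $|B_R|>F_{j+1}$, so $F_j<|B_{RR}|\le F_{j+1}$ and $|B_{RL}|\le F_j$. Thus $\pi(B_{RR})\ge1+x_j+x_j^2$. This exceeds 2, and by (9) it exceeds 2.2 when $j\ge4$. So $(B_{RR},A)$ is a $j$-pair.

Both contradict Lemma 2, and the induction is complete.

Any $c$ attaining (3) has $T(c)=H(c)$, by subadditivity, and hence $T(c)=E(c)$. Iterating (3) writes $H(N)$ as a sum of values of $E$. Every such sum is the cost of a structure, so (2) follows.

Finally, run an optimal structure when all samples are positive. This event has positive probability, so every choice made must attain (3) or (4). Each initial pool therefore has a size $n$ with $T(n)=H(n)$. If $n\ge2$, its first child has size $\ell(n)$. By Lemma 1 the remaining $r(n)$ samples are tested together, and $T=H$ holds at both sizes. Repeating the argument shows that each tree is a Fibonacci tree. ∎

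One consequence will be used repeatedly. A part $n\ge2$ of an optimal partition satisfies $q^{n/4}+q^n\ge1$, by (5). Therefore

$$q^n>1/4,\qquad\text{and so}\qquad n<(\ln4)/p.\tag{10}$$

### Two lemmas for the proof of Theorem 2

From now on $u,v,w$ denote integers. Put $E_\kappa(n)=E(n)-(\kappa-1)q^n$. By (1), up to additive constants,

$$E_\kappa(n)=\begin{cases}E_{1+\kappa x_{j-2}}(n-F_{j-2})&\text{on }[F_j,M_j],\\ E_{2+\kappa x_j}(n-F_j)&\text{on }[M_j,F_{j+1}].\end{cases}\tag{11}$$

The arguments on the right range over $[F_{j-1},F_j]$ and $[F_{j-2},F_{j-1}]$ respectively.

The *slope* of a function on an interval means the slope of its chord. For $u<v<w$, let $D(u,v,w)$ be the second divided difference of $t\mapsto q^t$. The slope of $-q^t$ on $[u,v]$ exceeds its slope on $[v,w]$ by $(w-u)D(u,v,w)$.

By the Hermite–Genocchi formula, $D(u,v,w)$ is $\frac12(\ln q)^2$ times the average of $q^{\alpha u+\beta v+\gamma w}$ over the triangle $\alpha+\beta+\gamma=1$, $\alpha,\beta,\gamma\ge0$. It follows that $D(u,v,w)\ge\frac12p^2q^w$. It also follows that raising each argument by at most $h$ multiplies $D$ by at least $q^h$.

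LEMMA 3. *Let $j\ge2$, $\kappa\ge5/3$ and $x_{j-2}^2\ge3/5$. Then $E_\kappa$ lies on or above its chord on $[F_j,F_{j+1}]$.*

Proof: For $j\le3$ there are no interior integers. Let $j\ge4$. By (11) and induction, $E_\kappa$ lies on or above its chords on $[F_j,M_j]$ and on $[M_j,F_{j+1}]$. It suffices to show that the first slope is at least the second.

Let $\sigma_i$ and $\mu_i$ be the slopes of $E(t)$ and $-q^t$ on $[F_i,F_{i+1}]$. For $i\ge3$ put $\delta_i=\sigma_i-\sigma_{i-1}$ and $D_i=D(F_{i-1},F_i,F_{i+1})$, so that $\mu_{i-1}-\mu_i=F_iD_i$. Subtracting formula (1) for $\mathcal F_{F_i}$ from that for $\mathcal F_{F_{i+1}}$ gives $\delta_3=\mu_3$ and

$$F_{i-1}(\delta_i-\mu_i)=F_{i-3}(\mu_{i-2}-\delta_{i-1})\qquad(i\ge4).$$

We claim that $\mu_i\le\delta_i\le\mu_{i-1}$ for $3\le i\le j-1$. This holds for $i=3$. If it holds for $i-1$, then

$$0\le\delta_i-\mu_i\le F_{i-3}D_{i-1}\le F_ix_{i-1}D_{i-1}\le F_iD_i=\mu_{i-1}-\mu_i,$$

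since $F_{i-3}\le F_i/3$ and $x_{i-1}\ge3/5$. The claim follows.

The first slope minus the second equals

$$\delta_{j-1}-\mu_{j-2}+\kappa F_{j-1}D(F_j,M_j,F_{j+1}).$$

By the claim, $\delta_{j-1}-\mu_{j-2}\ge-F_{j-1}D_{j-1}$. The three arguments of $D$ exceed those of $D_{j-1}$ by $F_{j-1}$, $2F_{j-2}$ and $F_{j-1}$, each at most $2F_{j-2}$. So the difference of slopes is at least $F_{j-1}D_{j-1}(\kappa x_{j-2}^2-1)\ge0$. ∎

LEMMA 4. *Suppose $n\ge2$ occurs at least twice in an optimal partition. Then $q^n\ge3/8$. Suppose also that $n$ is neither a Fibonacci nor a Lucas number, and let $u<n<v$ be the nearest such numbers. Then $E(n)$ exceeds the chord of $E$ on $[u,v]$ by at least*

$$p^2(n-u)(v-n)/1600.$$

Proof: Let $a=\ell(n)$. Delete the roots of two copies of $\mathcal F_n$, and join their left subtrees under a new root. The cost cannot fall, so

$$1-q^a-q^{2a}\ge2(1-q^a-q^n).$$

Thus $2q^n\ge1-q^a+q^{2a}\ge3/4$.

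For the second statement, we have $F_k<n<F_{k+1}$ with $k\ge5$, and $x_k>3/8$. Since $F_{k-2}\le\frac25F_k$ and $F_{k-3}\le\frac14F_k$, we get $x_{k-2}>0.67$ and $x_{k-3}^2>3/5$.

The interval $[u,v]$ is $[F_k,M_k]$ or $[M_k,F_{k+1}]$. By (11) with $\kappa=1$, the function $E$ on it is, up to a constant, a translate of $E_{\kappa'}$ on $[F_j,F_{j+1}]$. Here $j\in\{k-1,k-2\}$ and $\kappa'>1.67=\frac53+\frac1{300}$. Write

$$E_{\kappa'}(t)=E_{5/3}(t)-(\kappa'-\tfrac53)q^t .$$

The first term lies on or above its chord, by Lemma 3. At the point corresponding to $n$, the second exceeds its chord by at least $\frac1{300}(n-u)(v-n)\cdot\frac12p^2x_k$. ∎

### Proof of Theorem 2a

By (10), only finitely many sizes occur in optimal partitions. Let $\rho$ be the least value of $E(n)/n$ among them. Then $E(N)\ge H(N)\ge\rho N$ for all $N$, so $\rho=\min_nE(n)/n$.

If $E(n)=\rho n$, then copies of $\mathcal F_n$ attain this lower bound when $n$ divides $N$. For other $N$ they attain it up to a bounded error, if the remainder is tested individually. Hence $H(N)/N\to\rho$.

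In particular $n+n$ is an optimal partition of $2n$, and Lemma 4 applies when $n\ge2$. Every chord of $E$ lies on or above the line $\rho t$. If $n$ were neither a Fibonacci nor a Lucas number, the lemma would give $E(n)>\rho n$, a contradiction. ∎

### Two lemmas on finite populations

All implied constants below are absolute. We begin with a bound on the increments $c(n)=E(n+1)-E(n)$:

$$p(j+1)-p^2F_{j+3}\le c(n)\le p(j+1)\qquad(j\ge2,\ F_j\le n<F_{j+1}).\tag{12}$$

Indeed $c(1)=3p-p^2$. For $j\ge3$, formula (1) gives

$$c(n)=\begin{cases}pq^n+c(n-F_{j-2})&\text{if } n<M_j,\\ pq^n+pq^{n-F_j}+c(n-F_j)&\text{if } n\ge M_j.\end{cases}$$

Now (12) follows by induction, using $1-pm\le q^m\le1$ and $2F_{j+1}+F_{j-1}\le F_{j+3}$.

Assume for the present that $p<p_0$, a small absolute constant. Let $K$ be the largest index with $x_K>1/4$, so that $F_K=\Theta(1/p)$. Put $J=K-50000$, and choose $p_0$ so that $J\ge3$.

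If $m$ and $n$ are two parts of an optimal partition, joining their trees cannot help. So $q^m(1+q^n)\le1$, and by (10), $q^m<4/5$. On the other hand $F_{K-5}\le F_K/8$, so $x_{K-5}>4^{-1/8}>4/5$. Thus, *in an optimal partition with at least two parts, all parts lie in $[F_{K-5},F_{K+1}]$.*

DEFINITION 4. For $K-5\le j\le K$, the interval $[F_j,F_{j+1}]$ is a *cell* of level $j$. A cell $t+[F_j,F_{j+1}]$ of level $j\ge4$ divides at $t+M_j$ into two cells, of levels $j-1$ and $j-2$. Divide until every level is $J+1$ or $J+2$. The resulting cells are *basic*, and their endpoints are the *regular* sizes.

Basic cells have length $F_J$ or $F_{J+1}$. So there are $O(1)$ regular sizes, and each has the form $\alpha F_J+\beta F_{J+1}$ with bounded integers $\alpha,\beta$.

By (11) and induction, on a cell $t+[F_j,F_{j+1}]$ reached after $d$ divisions we have

$$E(n)=\text{constant}+E_\kappa(n-t),\qquad \kappa\ge(d+1)q^t.$$

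Here $q^t\ge x_{K+1}\ge x_K^2>1/16$. A basic cell has $d\ge24996$. Hence $\kappa>1345$ on every basic cell and on every cell inside one.

LEMMA 5. *Let $u<v<w$ lie in a basic cell, one of whose endpoints is within distance $w-u$ of $[u,w]$. Then $E(v)$ lies strictly above the chord of $E$ on $[u,w]$.*

Proof: Keep dividing the cell, retaining the piece at that endpoint for as long as it contains $[u,w]$. The last cell retained has some level $j\ge4$. Its piece at that endpoint has length at least $F_{j-3}$ and does not contain $[u,w]$. So $F_{j-3}<2(w-u)$, and

$$F_{j+3}\le21F_{j-3}<42(w-u).$$

Apply (12) and the bound $D\ge p^2/32$ to the formula for $E$ on this cell. The slope of $E$ on $[u,v]$ minus its slope on $[v,w]$ is at least

$$-p^2F_{j+3}+(\kappa-1)(w-u)p^2/32>0.\qquad∎$$

LEMMA 6. *An optimal partition has at most one irregular part, counted with multiplicity.*

Proof: Suppose $n_1,n_2$ are irregular parts, at distances $d_1\le d_2$ from the nearest regular sizes. Choose $\eta=\pm1$ so that $n_1-\eta d_1$ is regular. Let $\lambda$ be the length of the basic cell containing $n_1$, and put $h=\min(d_2,\lambda-d_1)>0$.

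For $-d_1\le t\le h$, both $n_1+\eta t$ and $n_2-\eta t$ stay in their basic cells. Since $d_2\le F_{J+1}/2\le\lambda$, we have $d_1+h\ge d_2$. Lemma 5 therefore applies to both terms of

$$E(n_1+\eta t)+E(n_2-\eta t)$$

at the points $t=-d_1,0,h$. So one of $t=-d_1$ and $t=h$ gives a smaller sum than $t=0$, contradicting optimality. ∎

### Proof of Theorem 2b

Let $n$ be neither a Fibonacci nor a Lucas number, and suppose it occurs $m\ge2$ times. Take $u,v$ as in Lemma 4. Then $E(n)$ exceeds the chord on $[u,v]$ by at least an absolute constant $c_0>0$. For $p\ge p_0$ this is immediate. For $p<p_0$, Lemma 6 shows that $n$ is regular. So are $u$ and $v$, and distinct regular sizes differ by at least $F_J=\Theta(1/p)$.

Replace the $m$ copies of $n$ by $m$ numbers in $[u,v]$ with the same sum, all but at most one equal to $u$ or $v$. The sum of the chord values is unchanged. By (12) and (10), $E$ exceeds the chord at the exceptional number by only $O(1)$. Optimality gives $mc_0=O(1)$.

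It remains to note that only $O(1)$ distinct sizes occur. This follows from Lemma 6 if $p<p_0$, and from (10) otherwise. ∎

### Proof of Theorem 3

We use a standard device from integer programming. Choose the optimal partition whose vector of multiplicities $(m_s)$ is lexicographically greatest. Then

$$\text{no nonzero integer relation }\textstyle\sum_s c_s s=0\text{ has }|c_s|\le m_s\text{ for all }s.\tag{13}$$

Otherwise $(m_s+c_s)$ and $(m_s-c_s)$ would both be optimal, and one would be greater. We construct a short list that contains this partition.

If $p\ge p_0$, the sizes are bounded. By (13), all multiplicities but one are bounded, and $N$ determines the last. So $O(1)$ candidates suffice.

Now let $p<p_0$. If $N<F_{K+1}$, put the one-part partition on the list. For the other partitions, assign to each regular size $s=\alpha F_J+\beta F_{J+1}$ the bounded vector $\mathbf s=(\alpha,\beta)$. Any three of these vectors, or any two parallel ones, satisfy a nonzero integer relation with coefficients bounded by an absolute constant $C_1$.

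Call a regular size *frequent* if $m_s\ge C_1$. By (13) there are at most two frequent sizes, and if there are two, their vectors are independent. We try all $O(1)$ choices of the frequent sizes and of the other regular multiplicities.

If at most one size is frequent, then $N$ determines its multiplicity to within $O(1)$, because the irregular part is less than $F_{K+1}$. The irregular part is then whatever remains.

Suppose that $s_1,s_2$ are frequent, with multiplicities $m_1\ge m_2$. By (13), $m_2<F_{K+1}$. Write the irregular part as $s+\varepsilon$, where $s$ is a nearest regular size. If there is none, take $s=\varepsilon=0$. We try all $O(1)$ choices of $s$. Then

$$m_1s_1+m_2s_2+\varepsilon=N'$$

for a known integer $N'$. We will use the standard facts

$$F_{i+1}F_J-F_iF_{J+1}=(-1)^iF_{J-i},\qquad F_{i+1}F_{J-i}\le F_J\qquad(0\le i\le J).\tag{14}$$

**Step 1: $|\varepsilon|\,m_2=O(F_J)$.** Let $\Delta=|\det(\mathbf s_1,\mathbf s_2)|$, a bounded positive integer. If $|\varepsilon|<\Delta$, the claim follows from $m_2<F_{K+1}$.

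Otherwise let $i\in[0,J-1]$ be least such that $h=\Delta F_{J-i}\le|\varepsilon|$. Then $|\varepsilon|\le2h$. For $i>0$ this follows from minimality, and for $i=0$ from $|\varepsilon|\le F_J$. By Lemma 5,

$$E(s+\varepsilon-h)+E(s+\varepsilon+h)<2E(s+\varepsilon).\tag{15}$$

By Cramer's rule, $\Delta\cdot(F_{i+1},-F_i)$ is an integer combination of $\mathbf s_1,\mathbf s_2$ with coefficients $O(F_{i+1})$. So by (14), $h=k_1s_1+k_2s_2$ with integers $k_1,k_2=O(F_{i+1})$.

If $m_2\ge\max(|k_1|,|k_2|)$, we could change the irregular part by $\pm h$ and the two multiplicities by $\mp k_1,\mp k_2$. By (15), one of the two signs would lower the cost. Hence $m_2=O(F_{i+1})$, and $|\varepsilon|m_2=O(F_{J-i}F_{i+1})=O(F_J)$.

**Step 2: listing the multiplicities.** Now let $i\in[1,J-1]$ be greatest such that $F_i\le m_2$. We try every $i$. For the correct one, $m_2=O(F_i)$, and by Step 1, $\varepsilon=O(F_J/F_i)$. Put

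$$\mathbf y=(y_1,y_2)=(m_1-N'/s_1)\,\mathbf s_1+m_2\,\mathbf s_2 .$$

Since $m_1-N'/s_1=-(m_2s_2+\varepsilon)/s_1$, we have $\mathbf y=O(F_i)$. Also $y_1F_J+y_2F_{J+1}=-\varepsilon$. For $k=i$ and $k=i+1$, (14) gives

$$F_J\,(y_1F_k+y_2F_{k+1})=-\varepsilon F_k+(-1)^ky_2F_{J-k}=O(F_J).$$

Thus each of the two integers

$$(m_1\mathbf s_1+m_2\mathbf s_2)\cdot(F_k,F_{k+1}),\qquad k=i,\ i+1,$$

lies within $O(1)$ of the known number $(N'/s_1)\,\mathbf s_1\cdot(F_k,F_{k+1})$. These two integers determine $m_1$ and $m_2$, since both pairs of vectors involved are independent. So each $i$ yields $O(1)$ candidates, found in $O(1)$ operations.

**Step 3: comparing the candidates.** Discard any candidate whose multiplicities are not nonnegative integers, or whose remaining part lies outside $[0,F_{K+1}]$. This leaves $O(K)$ partitions of $N$, each with $O(1)$ distinct sizes, and one of them is optimal.

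The numbers $F_k$, $x_k=x_{k-1}x_{k-2}$ and $E(F_k)$ for $k\le K+1$ take $O(K)$ operations in all. At every split of $\mathcal F_n$, one child has Fibonacci size. Following the other child down, and applying (1) on the way back, gives $q^n$ and $E(n)$ in $O(K)$ operations. So all the candidates can be compared in $O(K^2)=O(\log^2(2/p))$ operations. ∎

## References

1. S. Cleary, M. Fischer and K. St. John, The GFB tree and tree imbalance indices, arXiv:2502.12854.
2. R. Dorfman, The detection of defective members of large populations, *Ann. Math. Statist.* **14** (1943), 436–440.
3. C. R. Glassey and R. M. Karp, On the optimality of Huffman trees, *SIAM J. Appl. Math.* **31** (1976), 368–378.
4. Y. Horibe, Notes on Fibonacci trees and their optimality, *Fibonacci Quart.* **21** (1983), 118–128.
5. Y. Malinovsky, Follow up on Detecting deficiencies: an optimal group testing algorithm, arXiv:1802.09992.
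6. Y. Malinovsky and P. S. Albert, Nested group testing procedures for screening, arXiv:2102.03652.
7. M. Sobel and P. A. Groll, Group testing to eliminate efficiently all defectives in a binomial sample, *Bell System Tech. J.* **38** (1959), 1179–1252.
8. B. Varn, Optimal variable length codes (arbitrary symbol cost and equal code word probability), *Information and Control* **19** (1971), 289–301.
9. S. Zimmerman, Detecting deficiencies: an optimal group testing algorithm, *Math. Mag.* **90** (2017), 167–178; arXiv:1403.6453.

**Summary** We study hierarchical group testing of independent samples that are positive with a common known probability $p$. We prove Zimmerman's conjecture that every pool in an optimal structure splits by a Fibonacci rule, for every $p$ and every population size. The initial pool size with the fewest expected tests per sample is always a Fibonacci or Lucas number, and Lucas numbers do occur. An optimal hierarchical procedure for any finite population can be computed in $O(\log^2(2/p))$ exact arithmetic operations, with a very large absolute constant.
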